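# THE POINTS WHERE SUPPORT SEPARATION FAILS, WITH AN APPLICATION TO VECTOR SURROGATE REVERSE DUALITY

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonempty closed convex set containing no closed hyperplane. What can be the set $E(A)$ of points $x\notin A$ at which no nonzero continuous linear functional satisfies $\varphi(x)=\sup\varphi(A)$? For a nonzero separable Banach space $Y$ we show that the traces on $Y$ of the sets $E(A)$, $A\subset Y\times\mathbb R^2$, are exactly the coanalytic evenly convex sets. This description fails in every non-normable separable Fréchet space, although all Borel evenly convex sets still occur there. The set $E(A)$ is always Borel in $\mathbb R^3$, but not in $\mathbb R^4$. An application concerns attainment in surrogate reverse duality.

## 1. INTRODUCTION

Surrogate reverse duality replaces the complement of a closed convex set $A$ in a locally convex space $X$ by the hyperplanes $\{\varphi=\sup\varphi(A)\}$. A point $x\notin A$ survives this replacement if and only if the *support separation problem*

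$$\varphi(x)=\sup\varphi(A),\qquad \varphi\in X^*\setminus\{0\},\tag{1.1}$$

has a solution. Singer [10, 11] solved (1.1) for solid and for bounded sets in normed spaces, under suitable hypotheses. Tran Quoc Chien [12, Theorem 2.1] proved that it is solvable whenever $A$ is bounded and $\dim X\ge2$, without normability. For unbounded sets he gave a sufficient condition involving the recession cone, and showed that it is not necessary [12, Theorem 2.6 and Remark 2.7].

These results treat one point at a time. Let us instead collect all $x\notin A$ at which (1.1) has no solution into the *exceptional set* $E(A)$. For the set $\{x_1>0,\ x_1x_2\ge1\}$ of [12, Remark 2.7], it is the open negative quadrant. The following question seems not to have been considered:

*Which sets occur as sections of exceptional sets, and how complicated can an exceptional set be?*

The main result is Theorem 2.5. It shows that in separable Banach spaces two simple necessary conditions are sufficient, and that two additional dimensions are always enough. Theorem 2.6 shows that this answer characterizes normability among separable Fréchet spaces. Corollary 2.7 and Theorem 2.8 show that four is the least dimension in which the set of points where (1.1) is solvable can fail to be Borel.

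For comparison, the exposed points of a finite-dimensional compact convex set always form a finite Boolean combination of $F_\sigma$ sets, by Choquet, Corson and Klee [3]; see also Holický and Laczkovich [6]. Exceptional sets behave like this only up to dimension three.

In the last section we construct problems in $\mathbb R^4$ with strong reverse duality for which the dual attains an arbitrarily prescribed analytic part of the efficient frontier.

## 2. EXCEPTIONAL SETS

All locally convex spaces are real, Hausdorff and nonzero, and $\mathbb N=\{1,2,\dots\}$. For a nonempty closed convex set $A\subset X$ put

$$\sigma_A(\varphi)=\sup\varphi(A),\qquad K_A=\{\varphi\in X^*\mid\sigma_A(\varphi)<\infty\}.$$

If $K_A$ lies in a line, then $A=\varphi^{-1}(I)$ for some $\varphi\ne0$ and a closed interval $I$, and $E(A)=X\setminus A$. Otherwise we call $A$ *admissible*. Equivalently, $A$ contains no closed hyperplane. Following Fenchel [5], an intersection of a (possibly empty) family of open half-spaces is called *evenly convex*.

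The dual of a separable Fréchet space $Y$ is the increasing union of the polars $B_n$ of a decreasing base of neighbourhoods of $0$. Each $B_n$ is weak\* compact and metrizable, and $(y,\varphi)\mapsto\varphi(y)$ is continuous on $Y\times B_n$. If $Y$ is a Banach space, we take $B_n=\{\|\varphi\|\le n\}$.

A subset of a Polish space is *analytic* if it is empty or a continuous image of the set $J$ of irrationals in $[0,1]$. It is *coanalytic* if its complement is analytic. Borel sets are analytic, and analytic sets are preserved by countable unions and intersections and by Borel images and preimages. We use the following further facts from [7], where $M,M'$ are Polish spaces.

**(D1)** An analytic subset of $M$ is the projection of a $G_\delta$ subset of $M\times[0,1]$, and also of a closed subset of $M\times\mathbb N^{\mathbb N}$.

**(D2)** If $M$ is uncountable, it has a non-Borel analytic subset. Moreover, some analytic subset of $M\times M'$ has every analytic subset of $M'$ among its sections.

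**(D3)** (Kuratowski and Ryll-Nardzewski.) If $M'$ is compact and $N\subset M\times M'$ is closed with nonempty sections $N_x$, there are Borel maps $\varphi_j:M\to M'$ such that $\{\varphi_j(x)\}_j$ is a dense subset of $N_x$ for every $x$.

**(D4)** (Novikov.) If a sequence of analytic sets has empty intersection, its terms have Borel supersets with empty intersection.

**(D5)** (Novikov.) If $M,M'$ are uncountable, some Borel subset of $M\times M'$ projects onto $M$ but contains the graph of no Borel map $M\to M'$.

We also note that every $G_\delta$ set $G$ is the zero set of an upper semicontinuous function with values in $[0,1]$. Indeed, write its complement as a union of closed sets $F_k$ and take $\sum_k2^{-k}1_{F_k}$.

We begin with the necessary conditions. The intermediate value argument below comes from the proof of [12, Theorem 2.1].

**2.1. Lemma.** If $A\subset X$ is admissible, then

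$$E(A)=\{x\mid \varphi(x)>\sigma_A(\varphi)\quad\forall\varphi\in K_A\setminus\{0\}\}.\tag{2.1}$$

In particular, $E(A)$ is evenly convex. If $X$ is a separable Fréchet space, then $E(A)$ is coanalytic.

Proof. The inclusion $\supset$ is clear. Let $x\in E(A)$ and put $q(\varphi)=\sigma_A(\varphi)-\varphi(x)$. On each segment in $K_A$ the function $q$ is finite, convex and lower semicontinuous, hence continuous. It has no zero in $K_A\setminus\{0\}$, so it has the same sign at any two linearly independent elements of $K_A$. By admissibility its sign is constant on $K_A\setminus\{0\}$. This sign is negative, since $x$ can be strictly separated from $A$. This proves (2.1).

In the separable Fréchet case, $X\setminus E(A)$ is therefore the union of the projections of the Borel sets

$$\{(x,\varphi)\in X\times B_n\mid\varphi\neq0,\ \varphi(x)\le\sigma_A(\varphi)<\infty\}.\qquad\square$$

The converse needs two preparatory steps. The first is to describe a given set by an analytic system of inequalities.

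**2.2. Lemma.** Let $S$ be an evenly convex subset of a separable Fréchet space $Y$. Suppose that either

(i) $Y$ is a Banach space and $S$ is coanalytic, or

(ii) $S$ is Borel.

Then there are analytic sets $H^n\subset(B_n\setminus\{0\})\times\mathbb R$ such that

$$S=\Big\{y\ \Big|\ \varphi(y)>c\quad\forall(\varphi,c)\in\bigcup_nH^n\Big\}.$$

Proof. The empty set is described by two inequalities, so let $S\neq\emptyset$. The set

$$N^n=\{(x,\varphi)\in Y\times B_n\mid\varphi(y-x)\ge0\quad\forall y\in S\}$$

is closed and contains $Y\times\{0\}$. Take maps $\varphi^n_j$ as in (D3) and put

$$\psi^n_x=\sum_j2^{-j}\varphi_j^n(x).$$

Then $x\mapsto\psi^n_x$ is a Borel map into $B_n$.

Call $\varphi$ *strict at $x$* if $\varphi(y-x)>0$ for all $y\in S$. By even convexity, some functional is strict at any given $x\notin S$. If one such functional lies in $B_n$, then $\psi^n_x$ is strict at $x$ too. Indeed, for $y\in S$ all the numbers $\varphi^n_j(x)(y-x)$ are nonnegative, and by density at least one is positive.

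We claim that $Y\setminus S$ is a union of analytic sets $M_n$ such that $\psi^n_x$ is strict at $x$ for each $x\in M_n$. In case (i) the set $B_1$ is absorbing, so we take $M_1=Y\setminus S$ and $M_n=\emptyset$ for $n>1$. In case (ii) the sets

$$\{x\notin S\mid\exists y\in S:\ \psi_x^n(y-x)\le0\}$$

are analytic and have empty intersection. Enlarge them by (D4), and let the $M_n$ be the complements of the enlarged sets in $Y\setminus S$.

The sets $H^n=\{(\psi^n_x,\psi^n_x(x))\mid x\in M_n\}$ have the required properties. □

The second step is to construct convex sets whose support functions are prescribed on a sphere. In finite dimensions this device is familiar from the description of regular domains in Minkowski space by lower semicontinuous functions [1, 2].

Let $V$ be a locally convex space. Let $(v_k)$ be a finite or infinite sequence in $V$ whose span $V_0$ is dense, and suppose that $\sum_ku(v_k)^2<\infty$ for all $u\in V^*$. We identify $u$ with $(u(v_k))_k\in\ell_2$ and write $|u|$ for its norm. We also put

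$$\hat u(v,\beta)=u(v)-\beta,\qquad(v,\beta)\in V\times\mathbb R.$$

**2.3. Lemma.** Let $Z\subset V^*$ be an $\ell_2$-compact set of unit vectors with at least two elements, and let $h:Z\to\mathbb R$ be bounded and lower semicontinuous. Let $A$ be the closure in $V\times\mathbb R$ of the epigraph of

$$f(v)=\sup_{u\in Z}\,(u(v)-h(u)),\qquad v\in V_0,\tag{2.2}$$

and put

$$P=\{x\in V\times\mathbb R\mid\hat u(x)>h(u)\quad\forall u\in Z\}.$$

Then the following statements hold.

(a) $\sigma_A(\hat u)=h(u)$ for all $u\in Z$, and $A$ is admissible.

(b) Every nonzero element of $K_A$ is a positive multiple of some $\hat w$, where $w(v)=\int u(v)\,d\mu(u)$ for all $v\in V_0$ and $\mu$ is a Borel probability measure on $Z$.

(c) $E(A)\subset P$. Every point of $P$ that is the limit of a sequence in $P\cap(V_0\times\mathbb R)$ belongs to $E(A)$.

Proof. For $v\in V_0$ the function $u\mapsto u(v)$ is continuous on $Z$, so $f$ is finite.

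(a) Clearly $\sigma_A(\hat u)\le h(u)$. Fix $u_0\in Z$ and $\varepsilon>0$. Since $h$ is bounded and lower semicontinuous, there is $r>0$ with

$$h(u)+\tfrac r2|u-u_0|^2\ge h(u_0)-\varepsilon\qquad\forall u\in Z.$$

Choose a finitely supported sequence $\xi$ with $|\xi-ru_0|\le\varepsilon$, and put $v=\sum\xi_kv_k$. For unit vectors we have $\langle u_0-u,u_0\rangle=\frac12|u-u_0|^2$. Hence

$$\sigma_A(\hat u_0)\ge u_0(v)-f(v)=\inf_{u\in Z}\big(\langle u_0-u,\xi\rangle+h(u)\big)\ge h(u_0)-3\varepsilon.$$

This gives the equality. Two distinct elements of $Z$ give linearly independent functionals $\hat u$, so $A$ is admissible.

(b) Let $(v,\beta)\mapsto w(v)-\lambda\beta$ be a nonzero element of $K_A$. Then $\lambda\geq 0$. If $\lambda=0$, then $w$ is bounded above on $V_0$ and hence zero, which is excluded. So we may take $\lambda=1$.

Now $w(v)\le\max_{u\in Z}u(v)+\text{const}$ on $V_0$, and by homogeneity the constant can be dropped. Thus assigning $w(v)$ to the function $u\mapsto u(v)$ gives a well-defined linear functional on a subspace of $C(Z)$, dominated by the maximum. A Hahn–Banach extension with the same bound is positive and takes the value $1$ at the constant $1$. The Riesz theorem provides $\mu$.

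(c) The inclusion follows from (a) and (2.1). Let $x\in P$ be the limit of points $x_j\in P\cap(V_0\times\mathbb R)$, and let $w,\mu$ be as in (b). At each point of the epigraph we can integrate the inequality $\hat u\le h(u)$. This gives $\sigma_A(\hat w)\le\int h\,d\mu$. By Fatou's lemma,

$$0<\int(\hat u(x)-h(u))\,d\mu\le\lim_j\Big(\hat w(x_j)-\int h\,d\mu\Big)\le\hat w(x)-\sigma_A(\hat w).$$

Hence $x\in E(A)$ by (2.1). □

**2.4. Lemma.** Suppose that $V=\mathbb R^d$ and $(v_k)$ is the standard basis. Then Lemma 2.3 remains true if $f$ is replaced by its convolution $\tilde f$ with the standard Gaussian measure. The function $\tilde f$ is convex, Lipschitz and real-analytic, and its epigraph $A$ satisfies $E(A)=P$.

Proof. The function $f$ is convex and $1$-Lipschitz. So $\tilde f$ has the stated regularity, and $f\le\tilde f\le f+\text{const}$. For fixed $u_0\in Z$ and $\xi\in\mathbb R^d$, the quantity

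$$u_0(ru_0+\xi)-f(ru_0+\xi)=\inf_{u\in Z}\big(\tfrac r2|u-u_0|^2+\langle u_0-u,\xi\rangle+h(u)\big),\qquad r\ge0,$$

is at least $\inf h-2|\xi|$ and increases to $h(u_0)$ as $r\to\infty$. Integrating in $\xi$, we get $u_0(ru_0)-\tilde f(ru_0)\to h(u_0)$. Hence (a) holds for $\tilde f$. The proofs of (b) and (c) are unchanged, and $V_0=V$. □

In the next theorem $Y$ is identified with $Y\times\{(0,0)\}$.

**2.5. Theorem.** Let $Y$ be a separable Banach space. For $S\subset Y$ the following conditions are equivalent.

(i) $S$ is coanalytic and evenly convex.

(ii) $S=E(A)\cap Y$, where $A\subset Y\times\mathbb R^2$ is admissible and is the epigraph of a Lipschitz convex function on $Y\times\mathbb R$.

(iii) $S=E(A)\cap Y$ for an admissible set $A$ in some separable Fréchet space containing $Y$ as a subspace.

If $\dim Y<\infty$, the function in (ii) can be chosen real-analytic. If $Y$ is only a separable Fréchet space, every Borel evenly convex subset of $Y$ is still of the form $E(A)\cap Y$ for an admissible $A\subset Y\times\mathbb R^2$.

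Proof. Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 2.1. For the remaining assertions, let $Y$ and $S$ satisfy either hypothesis of Lemma 2.2.

*Step 1: normalization.* Choose a sequence $(y_k)$ such that its span $Y_0$ is dense in $Y$, the set $Y_0\cap S$ is dense in $S$, and $\sum_kp(y_k)<\infty$ for every continuous seminorm $p$. This is done by rescaling the elements of a suitable countable set. If $\dim Y<\infty$, take a basis instead. The map $\varphi\mapsto(\varphi(y_k))_k$ embeds each $B_n$ homeomorphically in $\ell_2$.

Divide each pair $(\varphi,c)$ provided by Lemma 2.2 by $|\varphi|$. The resulting pairs form an analytic subset $H$ of $\ell_2\times\mathbb R$. Put

$$\Theta_n=\{\theta\in B_n\mid|\theta|=1\},\qquad H_n=H\cap(\Theta_n\times[-n,n]).$$

The sets $\Theta_n$ are compact, the sets $H_n$ are analytic, and

$$S=\Big\{y\ \Big|\ \theta(y)>c\quad\forall(\theta,c)\in\bigcup_nH_n\Big\}.\tag{2.3}$$

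By (D1), $H_n$ is the projection of a $G_\delta$ set $R_n\subset\Theta_n\times[-n,n]\times[0,1]$.

*Step 2: placing the inequalities on a sphere.* We encode the index $n$ and the last two coordinates of $R_n$ by one real parameter. Let $I_n=[n^2,n^2+1]$ and choose continuous surjections (Peano curves)

$$(c_n,\tau_n):I_n\longrightarrow[-n,n]\times[0,1].$$

Let $V=Y\times\mathbb R$, equipped with the sequence consisting of $(0,1)$ and the vectors $(y_k,0)$. In $V^*=Y^*\times\mathbb R$ consider the unit vectors

$$e=(0,1),\qquad u(\theta,s)=\frac{(\theta,s)}{\sqrt{1+s^2}}\quad(\theta\in\Theta_n,\ s\in I_n).$$

The map $u(\cdot,\cdot)$ embeds each $\Theta_n\times I_n$ homeomorphically. Define

$$G_n=\{u(\theta,s)\mid s\in I_n,\ (\theta,c_n(s),\tau_n(s))\in R_n\}.$$

Let $Z_n\subset u(\Theta_n\times I_n)$ be the closure of $G_n$, and put

$$G=\bigcup_nG_n,\qquad Z=\{e,-e\}\cup\bigcup_nZ_n.$$

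The sets $Z_n$ are compact, pairwise disjoint and do not contain $\pm e$. Every neighbourhood of $e$ contains all but finitely many of them. Hence $Z$ is compact. Each $Z_n\setminus G_n$ is $F_\sigma$, so $G$ is a $G_\delta$ subset of $Z$.

Define $b(\pm e)=0$ and

$$b(u(\theta,s))=\frac{c_n(s)}{\sqrt{1+s^2}}\qquad\text{on }Z_n.$$

Since $|b|\le1/n$ on $Z_n$, the function $b$ is continuous on $Z$. Let $g:Z\to[0,1]$ be upper semicontinuous with zero set $G$. Apply Lemma 2.3 with $h=b-g$ to obtain $A$ and $P$.

*Step 3: the trace.* For $y\in Y$ and $u=u(\theta,s)\in Z_n$ we have

$$\hat u(y,0,0)-b(u)=\frac{\theta(y)-c_n(s)}{\sqrt{1+s^2}}.\tag{2.4}$$

As $u$ runs through $G_n$, the pair $(\theta,c_n(s))$ runs through $H_n$. Since $h=b$ on $G$, (2.3) gives $P\cap Y\subset S$.

Conversely, let $y\in S$. The left side of (2.4) is positive on $G$. By continuity it is nonnegative on every $Z_n$, and it vanishes at $\pm e$. Adding $g$ makes it positive on all of $Z$. Therefore $P\cap Y=S$. Every point of $S$ is a limit of a sequence in $S\cap Y_0$, so Lemma 2.3(c) gives $E(A)\cap Y=S$.

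If $Y$ is a Banach space, then $\|\theta\|/\sqrt{1+s^2}\le1$ on $\Theta_n\times I_n$. Thus $Z$ is bounded in $V^*$. Formula (2.2) then defines a Lipschitz function on all of $V$, and $A$ is its epigraph. If $\dim Y<\infty$, Lemma 2.4 gives the real-analytic version. □

The restriction to Borel sets in the last assertion cannot be relaxed to coanalytic sets.

**2.6. Theorem.** Every non-normable separable Fréchet space $Y$ contains a coanalytic evenly convex set that is not of the form $E(A)\cap Y$ for any admissible set $A$ in a separable Fréchet space containing $Y$ as a subspace.

Proof. *Step 1: a cover with no analytic shrinking.* Let $\mathbb S$ be the unit circle in $\mathbb R^2$. By (D2), choose an analytic set $\mathcal U\subset\mathbb S\times(\mathbb N\times\mathbb S)$ whose sections include all analytic subsets of $\mathbb N\times\mathbb S$. Put

$$U_n=\{t\mid(t,n,t)\in\mathcal U\},\qquad U=\bigcup_nU_n,\qquad W_n=(\mathbb S\setminus U)\cup\bigcup_{k<n}U_k.$$

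The sets $U_n$ are analytic. The sets $W_n$ increase and cover $\mathbb S$. We claim that

$$\text{no sequence of analytic sets }T_n\subset W_n\text{ covers }\mathbb S.\tag{2.5}$$

Given such a sequence, choose $t$ with $\mathcal U_t=\bigcup_n\{n\}\times T_n$. Then $t\in T_n$ if and only if $t\in U_n$. For the least such $n$ we have $t\in T_n\setminus W_n$, a contradiction.

*Step 2: a convex set.* Let $\Omega=\mathbb R^2\times(\mathbb R\times\mathbb R^{\mathbb N})^{\mathbb N}$, which is isomorphic to $\mathbb R^{\mathbb N}$. Write its points as $\omega=(p,(\lambda_k,a_k)_k)$ and call $(\lambda_k,a_k)$ the $k$th block.

By (D1), $U$ is the projection of a closed set $R\subset\mathbb S\times\mathbb N^{\mathbb N}$. For $t\in\mathbb S$, let $\omega_t$ have $p=t$ and all blocks zero. For $(t,\alpha)\in R$, let $\omega_{n,t,\alpha}$ have $p=t$, the $n$th block $(1,\alpha)$, and all other blocks zero. Let $D$ be the closed convex hull of all these points. On $D$ we have $|p|\le1$ and $\lambda_k\ge0$. Moreover,

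$$\omega\in D,\quad p\in\mathbb S,\quad\lambda_n>0\text{ for some }n\quad\Longrightarrow\quad p\in U.\tag{2.6}$$

To prove this, take a sequence of convex combinations of the generating points converging to $\omega$. The coefficients of the points $\omega_{n,t,\alpha}$ in the $j$th combination form a finitely supported measure $\mu_j$ on $R$. These measures satisfy

$$\mu_j(R)\to\lambda_n,\qquad m_i:=\sup_j\int\alpha(i)\,d\mu_j<\infty,\qquad\int(1-\langle p,t\rangle)\,d\mu_j\to0.$$

The last relation holds because $1-\langle p,t\rangle$ is nonnegative for every generating point. The set

$$R'=\{(t,\alpha)\in R\mid\alpha(i)\le2^{i+1}m_i/\lambda_n\quad\forall i\}$$

is compact, and Markov's inequality gives $\mu_j(R\setminus R')\le\lambda_n/2$. Hence $R'\neq\emptyset$ and the minimum of $1-\langle p,t\rangle$ on $R'$ is zero. This proves (2.6).

Now put

$$S_0=\Big\{\omega\in D\ \Big|\ 1-\langle t,p\rangle+\sum_{k<n}\lambda_k>0\quad\forall n\ \ \forall t\in W_n\Big\}.$$

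This set is evenly convex and contains $0$. A point $\omega\in D$ lies outside $S_0$ exactly when, for some $n$, we have $p\in W_n$ and $\lambda_k=0$ for all $k<n$. By (2.6), this happens exactly in the following two cases:

- $p\in\mathbb S$ and all $\lambda_k$ vanish;
- for some $n$, $p\in\bigcup_{k<n}U_k$ and $\lambda_k=0$ for all $k<n$.

Both conditions define analytic sets, so $S_0$ is coanalytic.

*Step 3: the contradiction.* By Eidelheit's theorem [4] (see also [8, §26]), every non-normable Fréchet space admits a continuous linear surjection onto $\mathbb R^{\mathbb N}$. Let $q:Y\to\Omega$ be such a surjection. The set $S=q^{-1}(S_0)$ is coanalytic and evenly convex. Suppose that $S=E(A)\cap Y$ as in the statement.

Let $\Omega_n$ be the subspace of points of $\Omega$ supported in the $n$th block. Let $T_n$ consist of those $t\in\mathbb S$ for which there are $y\in Y$ and $\varphi\in K_A\setminus\{0\}$ with

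$$q(y)=\omega_t,\qquad\varphi(y)\le\sigma_A(\varphi),\qquad\varphi=0\text{ on }q^{-1}(\Omega_n).\tag{2.7}$$

As in Lemma 2.1, each $T_n$ is analytic.

The sets $T_n$ cover $\mathbb S$. Indeed, given $t$, choose $y$ with $q(y)=\omega_t$. Then $y\notin S$, so (2.1) gives $\varphi\in K_A\setminus\{0\}$ with $\varphi(y)\le\sigma_A(\varphi)$. This functional is bounded below on $\ker q\subset S$, so it vanishes there. By the open mapping theorem, $\varphi|_Y=\psi\circ q$ with $\psi\in\Omega^*$. Since $\psi$ depends on finitely many coordinates, (2.7) holds for large $n$.

Finally, $T_n\subset W_n$. Suppose that (2.7) holds and $t\notin W_n$. Then $t\in U$, so $(t,\alpha)\in R$ for some $\alpha$. Since $t\notin W_m$ for $m\le n$, we have $\omega_{n,t,\alpha}\in S_0$. Any preimage $y'$ of this point lies in $E(A)$. But $y'-y\in q^{-1}(\Omega_n)$, so $\varphi(y')=\varphi(y)\le\sigma_A(\varphi)$, contrary to (2.1).

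The sets $T_n$ thus contradict (2.5). □

Let us now turn to finite dimensions.

**2.7. Corollary.** For every $n\ge4$ there is a real-analytic Lipschitz convex function on $\mathbb R^{n-1}$ whose epigraph $A$ has a non-Borel exceptional set. Consequently, the set of $x\notin A$ at which (1.1) is solvable is not Borel.

Proof. Let $T$ be a non-Borel analytic subset of the unit sphere of $Y=\mathbb R^{n-2}$, and let $S$ be the closed unit ball with $T$ removed. Then $S$ is coanalytic and not Borel. It is evenly convex, being the intersection of the ball with the half-spaces $\{\langle t,\cdot\rangle<1\}$, $t\in T$. Apply Theorem 2.5. □

**2.8. Theorem.** Let $A\subset\mathbb R^n$ be nonempty, closed and convex. If $n\le2$, then $E(A)$ is open. If $n=3$, then $E(A)$ is a finite Boolean combination of $F_\sigma$ sets, and hence is both $F_{\sigma\delta}$ and $G_{\delta\sigma}$.

Proof. We may suppose that $A$ is admissible and that there is $x_0\in E(A)$. By (2.1), the cone $K_A=\{\varphi\mid\sigma_A(\varphi)\le\varphi(x_0)\}$ is closed. Fix $a\in A$. Then $\varphi(x_0-a)>0$ on $K_A\setminus\{0\}$, so

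$$B=\{\varphi\in K_A\mid\varphi(x_0-a)=1\}$$

is a compact convex base of $K_A$ of dimension at most $n-1$. Let $Z$ be its set of extreme points. Since $B=\operatorname{co}Z$ (see [9, §18]) and $\sigma_A$ is sublinear,

$$E(A)=\{x\mid\varphi(x)>\sigma_A(\varphi)\quad\forall\varphi\in Z\}.$$

If $Z$ is finite, this set is open. This covers $n\le2$.

Let $n=3$. The set $Z$ is compact, because $\dim B\le2$. Any three distinct elements of $Z$ are non-collinear points of a plane missing $0$, so they are linearly independent. Put

$$L=\{x\mid\varphi(x)\ge\sigma_A(\varphi)\ \ \forall\varphi\in Z\},\qquad\ell(\varphi)=\inf\varphi(L).$$

On $Z$ the function $\ell$ is finite and upper semicontinuous, and $\ell\ge\sigma_A$. Hence $Q=\{\varphi\in Z\mid\ell(\varphi)>\sigma_A(\varphi)\}$ is $F_\sigma$. For $x\in L$ let $N(x)=\{\varphi\in Z\mid\varphi(x)\le\ell(\varphi)\}$. The multifunction $N$ has closed graph, and

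$$E(A)=\{x\in L\mid N(x)\subset Q\}.$$

For an $F_\sigma$ set $R\subset Z$, let $M_j(R)$ be the set of $x\in L$ for which $N(x)\cap R$ has at least $j$ elements. It is the projection of a $\sigma$-compact set, so it is $F_\sigma$.

The set $M_3(Z)$ is countable. Indeed, if $N(x)$ contains three distinct functionals, then every combination of them with positive coefficients has $x$ as its unique minimizer on $L$. These combinations form an open set, which contains a functional with rational coordinates.

Sorting the other points by the cardinality of $N(x)$, we obtain

$$E(A)=\big(L\setminus M_1(Z)\big)\cup\big(M_1(Q)\setminus M_2(Z)\big)\cup\big(M_2(Q)\setminus M_3(Z)\big)\cup\big(E(A)\cap M_3(Z)\big).$$

The last term is countable, and the assertion follows. □

**2.9. Remark.** In $\mathbb R^3$ the exceptional set need be neither $F_\sigma$ nor $G_\delta$. Let $\mathcal C$ be the ternary Cantor set and $\kappa$ the Cantor function. Choose an upper semicontinuous $g:[0,1]\to[0,1]$ that is positive exactly on the $F_\sigma$ set

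$$Q=(\mathcal C\cap[0,\tfrac13])\cup\kappa^{-1}(\mathbb Q\cap(\tfrac12,1)).$$

Apply Lemma 2.4 to

$$Z=\{u_w=(w,\sqrt{1-w^2})\mid0\le w\le1\},\qquad h(u_w)=-\int_0^w\kappa-g(w).$$

For $0<t<1$ put $\beta_t=\min_w\int_0^w(\kappa-t)$ and $x_t=(-t,0,\beta_t)$. The curve $t\mapsto x_t$ is continuous, and

$$\hat u_w(x_t)-h(u_w)=\Big(\int_0^w(\kappa-t)-\beta_t\Big)+g(w).$$

The bracket is nonnegative and vanishes exactly when $\kappa(w)=t$. So $x_t\in E(A)$ if and only if $\kappa^{-1}(t)\subset Q$. For $t<\frac12$ this means that $t$ is not a dyadic rational. For $t>\frac12$ it means that $t$ is rational. By Baire's theorem, $E(A)$ is neither $F_\sigma$ nor $G_\delta$.

**2.10. Remark.** The space $Y\times\mathbb R^2$ in Theorem 2.5 can never be replaced by $Y\times\mathbb R$. Let $0\ne\pi\in Y^*$, and suppose that $E(A)\cap Y=\{\pi\ge0\}$ for an admissible $A\subset Y\times\mathbb R$. By (2.1), all elements of $K_A$ vanish on $\ker\pi\times\{0\}$. Hence $A$ and $E(A)$ are the preimages, under the quotient map onto a plane, of a closed convex set and its exceptional set. Theorem 2.8 shows that $E(A)$ is open, a contradiction.

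## 3. AN APPLICATION TO VECTOR SURROGATE REVERSE DUALITY

We recall the setting of [12, Section 3]. Let $A\subset X$ be closed and convex, let $C=X\setminus A$, and let $F:X\to\mathbb R^2$ be bounded above. For a nonempty set $M\subset\mathbb R^2$ that is bounded above, the supremal set $\operatorname{Sup}M$ of [12] consists of the coordinatewise maximal elements of the closure of $M-\mathbb R^2_+$. Put

$$\Delta_d=\{x\mid d(x)=\sup d(A)\},\qquad\Delta=\bigcup_{d\in X^*\setminus\{0\}}\Delta_d.$$

The value of the primal problem is $\mathcal A=\operatorname{Sup}F(C)$. By [12, Lemma 3.6], the value of its surrogate reverse dual is $\mathcal B=\operatorname{Sup}F(\Delta)$. Strong reverse duality means $\mathcal A=\mathcal B$. We say that $t\in\mathcal B$ is *attained with the multiplier* $d\neq0$ if $t\in F(\Delta_d)$.

Now let $X=\mathbb R^4$, and let $\rho(x)$ be the Euclidean distance from $x$ to the unit disc of $\mathbb R^2\times\{(0,0)\}$. We fix the objective

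$$F(x)=(x_1-2\rho(x),\ x_2-2\rho(x)),$$

whose components are concave and Lipschitz. Let $\Gamma=\mathbb S\cap\mathbb R^2_+$ be the quarter circle.

**3.1. Theorem.** For every analytic set $T\subset\Gamma$ there is a real-analytic Lipschitz convex function on $\mathbb R^3$ whose epigraph $A$ satisfies

$$\mathcal A=\mathcal B=\Gamma,\qquad\Gamma\subset F(C),\qquad\Gamma\cap F(\Delta)=T.\tag{3.1}$$

For $T=\Gamma$ the function can be chosen so that there is no Borel map $t\mapsto d_t$ on $\Gamma$ for which every $t$ is attained with the multiplier $d_t$.

Proof. By (D1), let $R\subset\Gamma\times[0,1]$ be a $G_\delta$ set with projection $T$. Let $Z$ be the unit sphere of $\mathbb R^2\times\mathbb R$, with points $u=(u',u_3)$ and poles $\pm e$. Put

$$u(t,s)=\frac{(-t,s)}{\sqrt{1+s^2}},\qquad G=\{u(t,s)\mid(t,s)\in R\}.$$

Let $g_0:Z\to[0,1]$ be upper semicontinuous with zero set $G$. Define $g(\pm e)=1$, and $g(u)=|u'|\,g_0(u)$ elsewhere. Then $g$ is also upper semicontinuous with zero set $G$. Let $A$ be given by Lemma 2.4 for

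$$h(u)=-|u'|-g(u).$$

For $t\in\Gamma$ write $x_t=(t,0,0)$. We first find all solutions of (1.1) at $x_t$. For $u\in Z$,

$$\hat u(x_t)-\sigma_A(\hat u)=\langle u',t\rangle+|u'|+g(u)\ge0.\tag{3.2}$$

Equality holds exactly when $u=u(t,s)$ with $(t,s)\in R$. A vector $w$ with $|w|<1$ is a proper convex combination of $e$ and another point of $Z$. Since (3.2) is strict at $e$, it follows that $\hat w(x_t)>\sigma_A(\hat w)$. By Lemma 2.3(b), therefore, for $d\ne0$,

$$x_t\in\Delta_d\iff d\text{ is a positive multiple of }\widehat{u(t,s)}\text{ for some }s\text{ with }(t,s)\in R.\tag{3.3}$$

For $0\le\varepsilon<1$ the point $(t,0,\varepsilon)$ lies in $C$, since $\hat e(t,0,\varepsilon)=-\varepsilon>-1=\sigma_A(\hat e)$. For $u\ne\pm e$ we have

$$\hat u(t,0,\varepsilon)-\sigma_A(\hat u)\le3|u'|-\varepsilon.$$

If $\varepsilon>0$, this is negative for $u$ near $e$. Then $(t,0,\varepsilon)\notin E(A)$ by (2.1), so $(t,0,\varepsilon)\in\Delta$. Thus $x_t\in C\cap\overline\Delta$. Since $F(x_t)=t$, we obtain

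$$\Gamma\subset F(C)\cap\overline{F(\Delta)}.$$

On the other hand, if $(p,0,0)$ is the point of the disc nearest to $x$, then

$$F(x)\le p-\rho(x)\,(1,1).$$

So $F(X)$ lies in the closed set $\Gamma-\mathbb R^2_+$, whose set of maximal elements is $\Gamma$. This proves $\mathcal A=\mathcal B=\Gamma$. The same inequality shows that $F(x)=t\in\Gamma$ only for $x=x_t$. Hence $t$ is attained with the multiplier $d$ if and only if $x_t\in\Delta_d$, and (3.3) completes the proof of (3.1).

For the last assertion, use (D5) to choose a Borel set $W\subset\Gamma\times[0,1]$ that projects onto $\Gamma$ and contains the graph of no Borel map. Let $(p_1,p_2):J\to W$ be a continuous surjection. Carry out the construction with the $G_\delta$ set

$$R=\{(p_1(s),s)\mid s\in J\}.$$

By (3.3), a Borel choice of multipliers would give a Borel map $s:\Gamma\to J$ with $p_1(s(t))=t$. The graph of $p_2\circ s$ would then lie in $W$, a contradiction. □

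**3.2. Remark.** Theorems 3.9 and 3.10 of [12] obtain strong duality from the inclusion $C\subset\Delta$. Under their hypotheses, every value attained in the primal problem is therefore attained in the dual. Theorem 3.1 shows that strong duality alone gives no such conclusion, even for a fixed concave objective and a real-analytic constraint. For the objective $F$ above the description is complete, because $\Delta$, and hence $\Gamma\cap F(\Delta)$, is always analytic.
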